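\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\se}{\theta}
\newcommand{\vep}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}[1]{\ensuremath{(\mathrm{U}_{#1})}}

\begin{document}

\title{\bf Unimodality and Total Positivity in Exact Sample Size Methods for Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which discrete distributions satisfy the hypothesis behind the exact sample size method of Chen and Chen: that the sample sum falls in any given interval with a probability that is unimodal in the mean. For nondegenerate analytic families with finite support, the hypothesis either holds for all large sample sizes or fails for all large sample sizes, and the sign of one polynomial decides which. We also characterize total positivity in large samples. In particular, a nondegenerate monotone likelihood ratio for one observation makes the law of the sum of $n$ observations strictly totally positive of an order proportional to $n$. Finally, for small margins of error, the method is exact at every sample size for every analytic family, whether or not the hypothesis holds.
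\end{abstract}

\section{Introduction}

Let $X$ be an integer-valued random variable whose law depends on its mean $\se$, which ranges over an open interval $\Theta$. Let $Y_n$ be the sum of $n$ independent copies of $X$, and suppose that $\se$ is known to lie in $[a,b]\subset\Theta$, where $a<b$. We may estimate $\se$ by $\widehat{\se}_n=Y_n/n$, or by the range-preserving estimator $\widetilde{\se}_n$, the point of $[a,b]$ nearest to $\widehat{\se}_n$. Extending \cite{ChenB,ChenP,Gamrot}, Chen and Chen \cite{CC} proved that the least coverage probability of either estimator is attained on an explicit finite set, so that minimum sample sizes can be computed exactly. Besides continuity, all their theorems rest on the following hypothesis, which they need only on $[a,b]$:
\begin{quote}
\U{n}\quad For every interval $\mathscr I$, the function $\se\mapsto\Pr\{Y_n\in\mathscr I\mid\se\}$ is unimodal on $[a,b]$.
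\end{quote}
Here ``unimodal'' means nondecreasing up to some point and nonincreasing after it, so monotone functions are included. The examples given in \cite{CC} are the Bernoulli and Poisson families. Since \U{n} is a condition on $Y_n$ rather than on $X$, and is needed anew for each $n$, we are led to the following question.

\bigskip

{\it Can one tell from the law of a single observation whether \U{n} holds in large samples, and what remains of the exact method when it does not?}

\bigskip

For families with finite support we answer the first part by an explicit criterion, subject to two nondegeneracy conditions. In essence, stochastic monotonicity at one sample size gives \U{n} at all large sample sizes. The classical way to establish \U{n} is through total positivity of order three and the variation diminishing property \cite{Karlin}; this covers the natural exponential families. We determine exactly when strict total positivity of order three occurs, and find that it never occurs alone: if it holds for one $n$, then the order of strict total positivity grows linearly with $n$. As for the second part of the question, the method survives intact for small margins of error, even when the support is infinite.

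The closest earlier work concerns weaker properties of sums. Ghurye and Wallace \cite{GW} showed that monotone likelihood ratio, which is total positivity of order two, passes to sums if the mass functions are also log-concave. Aubrun and Nechita \cite{AN} used generating functions to compare high convolution powers of two fixed laws in the stochastic order, and Fritz \cite{Fritz} extended their result to ordered groups. For a single law, eventual log-concavity of convolution powers is due to Odlyzko and Richmond \cite{OR}; see also \cite{DeA}. We use their saddle point approach away from the ends of the support. Eventual positivity of the coefficients of a polynomial multiplied by a high power of another goes back to Poincar\'e and P\'olya, and was characterized by Handelman \cite{Handelman}. For entrywise powers of a fixed matrix, a passage from order two to higher orders was found by Fallat and Johnson \cite{FJ}. We are not aware of an earlier criterion for \U{n} in large samples, or of a result in which summing observations creates total positivity in the parameter of order three or more.

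Section 2 gives the criterion for unimodality, and Section 3 the criterion for total positivity. Section 4 treats the sample size problem without \U{n}, and Section 5 concludes. All theorems are proved in the appendices.

We use the following notation. Put $p_j(\se)=\Pr\{X=j\mid\se\}$, $P_n(\se,k)=\Pr\{Y_n=k\mid\se\}$, and
\[
G(\se,z)=\sum_jp_j(\se)z^j,\qquad Q(\se,z)=\frac{\pa_\se G(\se,z)}{z-1},\qquad \mu(\se,z)=\frac{z\,\pa_zG(\se,z)}{G(\se,z)} .
\]
Thus $\mu(\se,z)$ is the mean of the tilted law $p_jz^j/G$, and $\mu(\se,1)=\se$, $Q(\se,1)=1$. The family is called {\it analytic} if, for each $\se_0\in\Theta$, the function $G$ extends holomorphically to a neighborhood of $\{\se_0\}\times\{|z|=1\}$ in $\mathbb C^2$, and the law has span one, that is, $|G(\se_0,e^{\ii t})|<1$ for $0<|t|\le\pi$. A {\it finite family} is one supported on $\{0,\dots,d\}$, $d\geq1$, with $p_0,\dots,p_d$ positive and real analytic on $\Theta$. Finite families are analytic. A prime denotes $\pa_\se$, and $[z^k]$ extracts the coefficient of $z^k$. A bidisc of radius $\rho$ is a product of two open complex discs of radius $\rho$.

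\section{Criterion for Unimodality}

For a finite family, $Q$ is the polynomial
\[
Q(\se,z)=\sum_{j=0}^{d-1}z^j\,\pa_\se\Pr\{X>j\mid\se\},
\]
whose extreme coefficients are $-p_0'$ and $p_d'$. We say that $Y_n$ is stochastically increasing on $[a,b]$ if $\Pr\{Y_n>k\mid\se\}$ is nondecreasing there for every $k$. For $n=1$ this says that the coefficients of $Q$ are nonnegative. In large samples, what matters is the sign of its values.

\begin{theorem}\label{thmU}
Consider a finite family such that $p_0'$ and $p_d'$ have no zero in $[a,b]$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $Q(\se,z)>0$ for all $\se\in[a,b]$ and $z>0$.
\item[(ii)] For some $n$, $Y_n$ is stochastically increasing on $[a,b]$.
\item[(iii)] For all large $n$, $Y_n$ is stochastically increasing on $[a,b]$ and \U{n} holds.
\end{itemize}
Assume further that there is no $x\in(0,d)$ for which the Chernoff bound $\min_{z>0}z^{-x}G(\se,z)$ is constant in $\se\in\Theta$. Then these statements are also equivalent to
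\begin{itemize}
\item[(iv)] \U{n} holds for infinitely many $n$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{appU}. The equivalence of (i) and (ii) is a form, uniform in $\se$, of the known positivity results mentioned above; the new assertions are those about \U{n}.

The two nondegeneracy conditions exclude little. The second is automatic if $\Theta=(0,d)$, because the Chernoff bound equals $1$ exactly when $\se=x$. If $p_0'$ or $p_d'$ takes both signs on $[a,b]$, then \U{n} fails for every $n$, since a function $g$ is monotone whenever $g$ and $1-g$ are both unimodal. So the first condition leaves out only zeros without a change of sign.

The next example shows that \U{1} does not imply \U{n}, and that no threshold in (iii) is valid for all families, even with $d=2$.

\begin{example}\label{ex1}
Let $N\ge2$, $\se_0=1/N$, $\Theta=(\frac1{2N},\frac34)$, and
\[
G=\Big(1+\frac{\se(z-1)}2\Big)^2+\varphi(\se)(z-1)^2,\qquad \varphi(\se)=-M(\se-\se_0)^2e^{-(\se-\se_0)^2/\omega^2}.
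\]
For $M=0$, the function $\log P_N(\se,1)=\log(Np_1p_0^{N-1})$ is stationary at $\se_0$. The perturbation keeps it stationary and adds $2MN(1-\se_0/2)^{-2}$ to its second derivative there. Fix $M$ so large that $\se_0$ is a strict local minimum. As $\omega\to0$, both $\varphi$ and $\varphi'$ tend to $0$ uniformly. Hence, for small $\omega$, we have a finite family with $p_0'<0$, $p_1'>0$ and $p_2'>0$ on $\Theta$. If $a<\se_0<b$, then \U{1} holds, \U{N} fails, and \U{n} holds for all large $n$ by Theorem \ref{thmU}.
\end{example}

\section{Criterion for Total Positivity}

For a finite family, $P_n$ is {\it strictly totally positive of order $r$} on an interval $I\subseteq\Theta$ if
\[
\det\big[P_n(\se_i,k_j)\big]_{i,j=1}^s>0
\]
for all $s\le r$, all $\se_1<\dots<\se_s$ in $I$ and all integers $0\le k_1<\dots<k_s\le dn$. It has {\it monotone likelihood ratio} on $I$ if $P_n(\se,k+1)/P_n(\se,k)$ is nondecreasing on $I$ for $0\le k<dn$. Order three implies \U{n}. More generally, order $2m+1$ implies that the probability of a union of $m$ intervals crosses each level at most $2m$ times \cite{Karlin}. For a fixed kernel, order three is a stronger requirement than order two; see \cite{KK} for its role in equivalence testing. In large samples, the distinctions between orders essentially disappear.

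\begin{theorem}\label{thmTP}
For a finite family, the following statements are equivalent.
\begin{itemize}
\item[(i)] For all $\se\in[a,b]$ and $z>0$,
\[
\pa_\se\mu(\se,z)>0,\qquad (p_1/p_0)'(\se)>0,\qquad (p_d/p_{d-1})'(\se)>0 .
\]
\item[(ii)] For some $n$, $P_n$ is strictly totally positive of order three on an open interval containing $[a,b]$.
\item[(iii)] There are $c>0$ and an open interval containing $[a,b]$ on which, for every $n\ge1$, $P_n$ is strictly totally positive of order $\lceil cn\rceil$.
\end{itemize}
If $(p_1/p_0)'$ and $(p_d/p_{d-1})'$ have no zero in $[a,b]$, these statements are also equivalent to
\begin{itemize}
\item[(iv)] For some $n$, $P_n$ has monotone likelihood ratio on $[a,b]$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{appTP}. Taking $n=1$ in (iv), we see that (iii) holds whenever every $p_{j+1}/p_j$ has a positive derivative. No log-concavity is required. An instance is the beta-binomial family with fixed precision $\nu>0$, for which
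\[
\frac{p_{j+1}}{p_j}=\frac{d-j}{j+1}\cdot\frac{\nu\se/d+j}{\nu(1-\se/d)+d-j-1}.
\]
The criterion also reaches families that are not even stochastically increasing for $n=1$.

\begin{example}
Let $t=\se-\frac32\in(-\frac18,\frac18)$ and $(p_0,p_1,p_2,p_3)=(\frac14-t,\frac14+2t,\frac14-2t,\frac14+t)$. Then $\Pr\{X>1\mid\se\}=\frac12-t$ is decreasing. However,
\[
G(\se,e^s)=G(\tfrac32,e^s)\big(1+t\psi(s)\big),\qquad \psi(s)=4\tanh\frac s2\,\Big(1-\frac1{2\cosh s}\Big).
\]
Hence $\pa_\se\mu=(1+t\psi)^{-2}\,d\psi/ds>0$. The other two inequalities in (i) are clear, so (iii) holds. Each $P_n(\cdot,k)$ is a polynomial of degree at most $n$, so all minors of order $n+2$ vanish. Thus the linear rate in (iii) cannot be improved.
\end{example}

Theorem \ref{thmU} cannot be derived from total positivity of $P_n$, as the next example shows.

\begin{example}
Let $t=(\se-1)/4\in(-\frac19,\frac16)$ and $(p_0,p_1,p_2)=(\frac13-t,\frac13-2t,\frac13+3t)$. Then $Q=(1+3z)/4$, so \U{n} holds for all large $n$. But $P_n(\se,1)/P_n(\se,0)=np_1/p_0$ is decreasing, while $P_n(\se,2n)/P_n(\se,2n-1)=p_2/(np_1)$ is increasing. So, for every $n$, the minors of order two take both signs.
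\end{example}

\section{Error Control without Unimodality}

We return to the sample size problem and allow infinite support, as in the zero-inflated Poisson family. A {\it margin} is a continuous function $\vep:[a,b]\to(0,\infty)$ such that $\se+\vep(\se)$ and $\se-\vep(\se)$ are strictly increasing. The absolute, relative and mixed criteria of \cite{CC} correspond to $\vep(\se)=\vep_a$, $\vep_r\se$ and $\max\{\vep_a,\vep_r\se\}$, where $0<\vep_r<1$, and $a>0$ in the relative case. For $T=\widehat\se_n$ put $V=n^{-1}\Z$, and for $T=\widetilde\se_n$ put $V=\{a,b\}\cup(n^{-1}\Z\cap[a,b])$.

\begin{theorem}\label{thmC}
For every analytic family and every $[a,b]\subset\Theta$, there is $\vep_0>0$ with the following property. Let $n\ge1$, let $T$ be $\widehat\se_n$ or $\widetilde\se_n$, and let $\vep$ be a margin with $\max\vep\le\vep_0$. Then $\Pr\{|T-\se|<\vep(\se)\mid\se\}$ attains its minimum over $[a,b]$ on the set
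\[
A=\{a,b\}\cup\{\se\in(a,b):\ \se+\vep(\se)\in V\ \text{or}\ \se-\vep(\se)\in V\},
\]
and $|A|<2n(b-a)+6$.
\end{theorem}

The proof is in Appendix \ref{appC}. For the absolute and relative criteria, $A$ is the set found in \cite{CC}. Since $\vep_0$ does not depend on $n$, testing successive sample sizes on $A$ gives the exact minimum sample size at every confidence level.

Some bound on the margin is necessary. In Example \ref{ex1}, take $n=N$, $T=\widehat\se_N$, $\vep=1/(2N)$ and a short interval $[a,b]$ around $\se_0$. Then $A=\{a,b\}$, whereas the coverage probability is $P_N(\se,1)$, which is smallest only at $\se_0$.

\section{Conclusion}

For nondegenerate finite families, the large-sample behavior is governed by two signs computed from one observation. The sign of $Q$ decides the unimodality hypothesis, and the sign of $\pa_\se\mu$ decides total positivity of all orders from two up to a multiple of $n$. For small margins, the exact sample size method needs neither property. The thresholds and the constant $c$ depend on the family and on $[a,b]$. We obtain them by compactness and have not evaluated them.

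\appendix

\section{Proof of Theorem \ref{thmU}}\label{appU}

We begin with notation used in all three appendices. Put $W_n(\se,k)=[z^k]\,QG^n$. Since $\pa_\se G^{n+1}=(n+1)(z-1)QG^n$, summing coefficients gives
\begin{equation}\label{tail}
\pa_\se\Pr\{Y_{n+1}>k\mid\se\}=(n+1)\,W_n(\se,k).
\end{equation}
For infinite support, the summation is justified by the locally uniform exponential decay of Laurent coefficients.

The tilted variance $\sigma^2(\se,z)=z\,\pa_z\mu(\se,z)$ is positive. Let $\zeta=\zeta(\se,x)$ solve $\mu(\se,\zeta)=x$. For any analytic family this defines $\zeta$ near the diagonal, with $\zeta(\se,\se)=1$. For a finite family it defines an increasing bijection $\zeta(\se,\cdot):[0,d)\to[0,\infty)$. By the implicit function theorem, $\zeta$ extends holomorphically near each of these real points. Define
\begin{equation}\label{fF}
f(\se,x)=-\pa_\se\log\zeta=\frac{(\pa_\se\mu)(\se,\zeta)}{\sigma^2(\se,\zeta)},\qquad
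F(\se,x)=\frac{(\pa_\se G)(\se,\zeta)}{G(\se,\zeta)}=\frac{(\zeta-1)\,Q(\se,\zeta)}{G(\se,\zeta)} .
\end{equation}
From $z\pa_z(\pa_\se G/G)=\pa_\se\mu$ and $\pa_x\log\zeta=1/\sigma^2$ we get
\begin{equation}\label{Fx}
\pa_xF=f,\qquad f(\se,\se)=1/\sigma^2(\se,1)>0 .
\end{equation}

For a finite family, {\it reflection} means passing to $d-X$, with parameter $d-\se$. Marking the reflected objects by a star, we have $Q^*(d-\se,z)=z^{d-1}Q(\se,1/z)$ and
\begin{gather*}
f^*(d-\se,d-x)=f(\se,x),\qquad P_n^*(d-\se,dn-k)=P_n(\se,k),\\
W_n^*(d-\se,dn+d-1-k)=W_n(\se,k).
\end{gather*}
The function $\zeta/x$ is analytic at $x=0$, with value $p_0/p_1$. Together with reflection, this shows that $f$ and $F$ extend continuously to $\Theta\times[0,d]$, with
\begin{equation}\label{ends}
f(\se,0)=\Big(\log\frac{p_1}{p_0}\Big)',\quad f(\se,d)=\Big(\log\frac{p_d}{p_{d-1}}\Big)',\quad F(\se,0)=\frac{p_0'}{p_0},\quad F(\se,d)=\frac{p_d'}{p_d}.
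\end{equation}

The first two lemmas interpolate ratios of consecutive coefficients on complex domains that do not shrink with $n$. The holomorphy in $x$ will be needed in Appendix \ref{appTP}.

\begin{lemma}\label{interior}
Consider an analytic family. Let $\se_0\in\Theta$ and $z_0>0$, with $z_0=1$ unless the family is finite, and put $x_0=\mu(\se_0,z_0)$. Let $H$ be $1$ or $Q$, assume $H(\se_0,z_0)\ne0$, and put $K_n(\se,k)=[z^k]\,HG^n$. For every $\eta>0$ there is a bidisc $D$ centered at $(\se_0,x_0)$ with the following property. For all large $n$ there is a holomorphic function $f_n$ on $D$ with $|f_n-f(\se_0,x_0)|\le\eta$ such that, for real $\se$ and integer $k$ with $(\se,k/n)\in D$,
\begin{itemize}
\item[(a)] $K_n(\se,k)$ and $K_n(\se,k+1)$ are nonzero and have the sign of $H(\se_0,z_0)$;
\item[(b)] $|K_n(\se,k)/K_n(\se,k+1)-z_0|\le\eta$;
\item[(c)] $\pa_\se\log\big(K_n(\se,k+1)/K_n(\se,k)\big)=f_n(\se,k/n)$.
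\end{itemize}
\end{lemma}

\begin{proof}
For complex $(\se,x)$ near $(\se_0,x_0)$ and $j=0,1$, put
\[
\phi(t)=\frac{G(\se,\zeta e^{\ii t})}{G(\se,\zeta)}\,e^{-\ii xt},\qquad
A_{n,j}(\se,x)=\frac{\sqrt n}{2\pi}\int_{-\pi}^{\pi}H(\se,\zeta e^{\ii t})\,e^{-\ii jt}\phi(t)^n\,dt .
\]
The functions $A_{n,j}$ are holomorphic on a bidisc independent of $n$. At $x=k/n$, Cauchy's formula gives
\begin{equation}\label{cauchy}
K_n(\se,k+j)=n^{-1/2}\,G(\se,\zeta)^n\,\zeta^{-k-j}A_{n,j}(\se,k/n).
\end{equation}
By the definition of $\zeta$, we have $\log\phi(t)=-\sigma^2t^2/2+O(|t|^3)$ uniformly on a small closed bidisc, where $\sigma^2=\sigma^2(\se,\zeta)$ has positive real part. So there are $\lambda,t_0>0$ with $|\phi(t)|\le e^{-\lambda t^2}$ for $|t|\le t_0$. At the center, $|\phi(t)|<1$ for $t_0\le|t|\le\pi$, because the tilted law has span one. After shrinking the bidisc and $\lambda$, the bound $|\phi(t)|\le e^{-\lambda t^2}$ therefore holds for all $|t|\le\pi$.

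Substituting $t=s/\sqrt n$ and using dominated convergence, we find that
\[
A_{n,j}\longrightarrow H(\se,\zeta)\big/\sqrt{2\pi\sigma^2}\qquad(j=0,1)
\]
uniformly on the bidisc. We may assume that the limit has no zero there, so that $A_{n,1}/A_{n,0}\to1$ uniformly. Put $f_n=f+\pa_\se\log(A_{n,1}/A_{n,0})$. By Cauchy's estimate, $f_n\to f$ uniformly on every smaller bidisc. All assertions now follow from (\ref{cauchy}) on a sufficiently small $D$.
\end{proof}

\begin{lemma}\label{edge}
For a finite family, Lemma \ref{interior} also holds with $z_0=x_0=0$, provided that (a)--(c) are restricted to $k\ge0$.
\end{lemma}

\begin{proof}
Comparing coefficients in $G\,\pa_zG^n=nG^n\pa_zG$ gives Euler's recurrence for the powers of a series:
\[
k\,p_0P_n(\se,k)=\sum_{j=1}^d\big((n+1)j-k\big)\,p_jP_n(\se,k-j).
\]
Put $h=1/n$ and $R(k)=P_n(\se,k-1)/P_n(\se,k)$, so that $R(0)=0$. For $1\le k\le dn$ and $x=kh$, the recurrence becomes
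\begin{equation}\label{ratio}
R(k)=\frac{x\,p_0}{\sum_{j=1}^d(j+jh-x)\,p_j\prod_{i=1}^{j-1}R(k-i)} .
\end{equation}
The values given to $R$ at negative integers are irrelevant, since any product containing one of them also contains $R(0)$.

Write $H=\sum_jH_j(\se)z^j$. Fix a closed complex disc $\Delta$ centered at $\se_0$, near which the $p_j$ are holomorphic and $p_0,p_1,H_0$ have no zero. Let $L=\max_\Delta|p_0/p_1|$, let $\rho>0$ be small, and assume $h\le\rho$. The constants in the $O$-terms below do not depend on $\rho$, $n$ or $m$. Starting from $R_0=0$, define for $\se\in\Delta$ and complex $|x|<\rho-mdh$
\[
E_m(\se,x)=1+h-x+\sum_{j=2}^d(j+jh-x)\frac{p_j}{p_1}\prod_{i=1}^{j-1}R_{m-1}(\se,x-ih),\qquad R_m=\frac{x\,p_0}{p_1E_m}.
\]
If $|R_{m-1}|\le2L\rho$, then $E_m=1+O(\rho)$, so for small $\rho$ we have $|E_m|\ge\frac12$ and $|R_m|\le2L\rho$. By induction, these functions are holomorphic and obey these bounds. By (\ref{ratio}) and a second induction, $R_m(\se,kh)=R(k)$ for real $\se$ and $0\le k\le m$, whenever $kh$ lies in the domain of $R_m$.

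Now take $m=\lfloor\rho n/(2d)\rfloor$, so that this domain contains $|x|<\rho/2$. Put
\[
B(\se,x)=1+\sum_{j\ge1}\frac{H_j}{H_0}\prod_{i=0}^{j-1}R_m(\se,x-ih),\qquad
\Psi(\se,x)=\frac{E_m(\se,x+h)\,B(\se,x+h)}{B(\se,x)} .
\]
For large $n$, both functions are holomorphic and equal to $1+O(\rho)$ for $\se\in\Delta$ and $|x|<\rho/(3d)$. For real $\se$ and $0\le kh<\rho/(3d)$, we have $k+1\le m$ and
\[
K_n(\se,k)=H_0\,P_n(\se,k)\,B(\se,kh),\qquad \frac{K_n(\se,k+1)}{K_n(\se,k)}=\frac n{k+1}\,\frac{p_1}{p_0}\,\Psi(\se,kh).
\]
This gives (a), and shows that the ratio in (b) is $O(\rho)$. It also gives (c) with $f_n=(\log(p_1/p_0))'+\pa_\se\log\Psi$. Let $D$ be the bidisc of radius $\rho/(3d)$. Cauchy's estimate on the fixed disc $\Delta$ and (\ref{ends}) give $f_n=f(\se_0,0)+O(\rho)$ on $D$. It remains to choose $\rho$ small.
\end{proof}

\begin{lemma}\label{cross}
Assume the first hypothesis of Theorem \ref{thmU} and its statement (i). For all large $n$, all $\se\in[a,b]$ and all $k,l\in\{0,\dots,dn+d-1\}$, we have $W_n(\se,k)>0$ and
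\begin{equation}\label{crossing}
k<l,\quad W_n(\se,k)=W_n(\se,l)\quad\Longrightarrow\quad\pa_\se\log\frac{W_n(\se,l)}{W_n(\se,k)}>0 .
\end{equation}
\end{lemma}

\begin{proof}
The extreme coefficients $-p_0'$ and $p_d'$ of $Q$ are nonnegative by (i), hence positive. Thus every point of $[a,b]\times[0,d]$ is covered, with $H=Q$, by Lemma \ref{interior}, by Lemma \ref{edge}, or by Lemma \ref{edge} for the reflected family. By compactness and (a), $W_n(\se,k)>0$ in the stated range for large $n$. In the same way, (c) and the continuity of $f$ give
\begin{equation}\label{unif}
\pa_\se\log\frac{W_n(\se,j+1)}{W_n(\se,j)}=f\big(\se,\min\{j/n,d\}\big)+o(1)
\end{equation}
uniformly for $\se\in[a,b]$ and $0\le j\le dn+d-2$. Since $\zeta-1$ has the sign of $x-\se$, part (b) gives, for each fixed $\eta>0$, all large $n$ and $j$ in the same range,
\begin{equation}\label{updown}
\begin{aligned}
W_n(\se,j)&<W_n(\se,j+1)&&\text{if } j/n\le\se-\eta,\\
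W_n(\se,j)&>W_n(\se,j+1)&&\text{if } j/n\ge\se+\eta .
\end{aligned}
\end{equation}

Suppose that (\ref{crossing}) fails at $(\se_n,k_n,l_n)$ for infinitely many $n$. Along a subsequence, $\se_n\to\se_*$, $k_n/n\to x$ and $l_n/n\to y$. We must have $x\le\se_*\le y$, since otherwise (\ref{updown}) makes $W_n(\se_n,\cdot)$ strictly monotone between $k_n$ and $l_n$. Averaging (\ref{unif}) over $k_n\le j<l_n$ and using (\ref{Fx}), we obtain
\[
\frac1{l_n-k_n}\,\pa_\se\log\frac{W_n(\se,l_n)}{W_n(\se,k_n)}\bigg|_{\se=\se_n}\longrightarrow
\begin{cases}
f(\se_*,\se_*)&\text{if }x=y,\\[4pt]
\dfrac{F(\se_*,y)-F(\se_*,x)}{y-x}&\text{if }x<y .
\end{cases}
\]
The first limit is positive by (\ref{Fx}). By (\ref{fF}) and (\ref{ends}), $F(\se_*,u)$ has the sign of $u-\se_*$ for every $u\in[0,d]$, so the second limit is positive too. This contradicts the choice of $(\se_n,k_n,l_n)$.
\end{proof}

We can now prove the theorem. Assume (i), and let $n$ be large. By (\ref{tail}) and Lemma \ref{cross}, $Y_{n+1}$ is stochastically increasing. This settles the intervals that contain an end of the support. Any other interval containing a point of the support has probability $\Pr\{k<Y_{n+1}\le l\mid\se\}$ with $0\le k<l\le dn+d-1$. The derivative of this probability is $(n+1)(W_n(\se,k)-W_n(\se,l))$. By (\ref{crossing}), this function has a negative derivative at each of its zeros in $[a,b]$. So it has at most one zero, where it passes from positive to negative. This proves (iii), which trivially implies (ii).

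If (ii) holds, then by (\ref{tail}) the polynomial $QG^{n-1}$ has nonnegative coefficients. Its value at $z=1$ is $1$, so it is positive for $z>0$. This proves (i).

Clearly (iii) implies (iv). Finally, assume (iv) and the condition on the Chernoff bound. Under \U{n+1}, each tail probability and its complement are unimodal, hence monotone. So there is an infinite set $\mathscr N$ such that, for $n\in\mathscr N$, no $W_n(\cdot,k)$ takes both signs on $[a,b]$. Put $q(\se,x)=Q(\se,\zeta(\se,x))$ for $0<x<d$. By Lemma \ref{interior}(a) with $k=\lfloor nx\rfloor$, the function $q(\cdot,x)$ does not take both signs on $[a,b]$ either. Nor does it vanish identically there. Indeed, the logarithm of the Chernoff bound is analytic and nonconstant in $\se$, and its derivative is $F=(\zeta-1)q/G$.

Consequently, $(0,d)$ is the disjoint union of the two open sets on which $q(\cdot,x)$ takes, respectively, a positive and a negative value on $[a,b]$. Since $q(a,a)=1$, the first set is all of $(0,d)$. Hence $Q\ge0$ on $[a,b]\times(0,\infty)$, and so $-p_0'$ and $p_d'$ are positive on $[a,b]$. Thus, for each $x_0\in[0,d]$, there is $\se_0\in[a,b]$ at which part (a) of Lemma \ref{interior} or \ref{edge} applies with positive sign, after reflection if $x_0=d$. By compactness of $[0,d]$, for large $n$ each $W_n(\cdot,k)$ with $0\le k\le dn+d-1$ is positive somewhere on $[a,b]$. If also $n\in\mathscr N$, it is nonnegative throughout $[a,b]$, and (\ref{tail}) gives (ii). \qed

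\section{Proof of Theorem \ref{thmTP}}\label{appTP}

The main task is to prove positivity of the Wronskians
\[
\tau_r(k)=\det\big[\pa_\se^{\,i}P_n(\se,k+j)\big]_{i,j=0}^{r-1},\qquad\tau_0(k)=1,
\]
for $r$ up to a multiple of $n$. We suppress $n$ and $\se$ where possible. We shall use two classical facts; see \cite[Chapter XI]{KS} and \cite[Chapter 2]{Pinkus}.
\begin{itemize}
\item {\it P\'olya's criterion.} If the Wronskians of $g_1,\dots,g_s$ are positive on an interval for $s=1,\dots,r$, then $\det[g_j(\se_i)]_{i,j=1}^r>0$ for $\se_1<\dots<\se_r$ in that interval.
\item {\it Fekete's criterion.} If all minors of a matrix with consecutive rows and consecutive columns are positive, then all its minors are positive.
\end{itemize}
Together they show that, if $\tau_s(k)>0$ on $I$ for all $s\le r$ and $0\le k\le dn-s+1$, then $P_n$ is strictly totally positive of order $r$ on $I$.

We first factor the Wronskians by a form of the classical Toda, or quotient-difference, recursion. As long as the quantities under the logarithms are positive, define
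\begin{equation}\label{toda}
v_r(k)=\pa_\se\log\frac{P_n(\se,k+r)}{P_n(\se,k)}+\sum_{i=1}^{r-1}\pa_\se\log\frac{v_i(k+r-i)}{v_i(k)},\qquad r\ge1 .
\end{equation}

\begin{lemma}\label{factor}
Assume that, on an open interval of $\se$, every factor on the right of
\begin{equation}\label{prod}
\tau_r(k)=\prod_{j=0}^{r-1}P_n(\se,k+j)\ \prod_{i=1}^{r-1}\ \prod_{j=0}^{r-1-i}v_i(k+j)
\end{equation}
is defined and positive. Then (\ref{prod}) holds there.
\end{lemma}

\begin{proof}
The cases $r=0,1$ are trivial. Assume the lemma for $r-1$ and $r$, and its hypothesis for $\tau_{r+1}(k)$. Then (\ref{prod}) holds for $\tau_r(k)$, $\tau_r(k+1)$ and $\tau_{r-1}(k+1)$. Comparison with (\ref{toda}) gives $\pa_\se\log(\tau_r(k+1)/\tau_r(k))=v_r(k)$. Jacobi's identity for Wronskians reads
\[
\tau_{r+1}(k)\,\tau_{r-1}(k+1)=\tau_r(k)\,\tau_r'(k+1)-\tau_r'(k)\,\tau_r(k+1).
\]
Hence
\[
\frac{\tau_{r+1}(k)}{\tau_r(k)}=v_r(k)\,\frac{\tau_r(k+1)}{\tau_{r-1}(k+1)}=P_n(\se,k+r)\prod_{i=1}^{r}v_i(k+r-i),
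\]
which gives (\ref{prod}) for $r+1$.
\end{proof}

Each step of (\ref{toda}) loses a derivative. To take a number of steps proportional to $n$, we use shrinking complex domains and weighted Cauchy estimates, an idea from the proofs of the Cauchy--Kovalevskaya theorem by Nirenberg \cite{Nirenberg} and Nishida \cite{Nishida}. Here the radius lost after $r$ steps is of order $\sqrt{r/n}$.

\begin{lemma}\label{CK}
Let $\gamma,\rho,h>0$, and put
\[
\kappa=\sqrt{800/\gamma},\qquad c=\min\Big\{\frac{\kappa^2}{16},\frac{\rho^2}{4\kappa^2}\Big\}.
\]
Let $g$ be holomorphic, with $|g-\gamma|\le\gamma/4$, on a bidisc of radius $2\rho$. For $1\le r\le c/h$, let $D_r$ be the concentric bidisc of radius $\rho-\kappa\sqrt{rh}\ge\rho/2$. Then the recursion
\begin{equation}\label{rec}
u_r(\se,x)=\sum_{j=0}^{r-1}g(\se,x+jh)+\sum_{i=1}^{r-1}\pa_\se\log\frac{u_i(\se,x+(r-i)h)}{u_i(\se,x)}
\end{equation}
defines holomorphic functions $u_r$ on $D_r$ with $|u_r/r-\gamma|\le\gamma/2$. Moreover, if $(\se,x)\in D_r$, $1\le i<r$ and $0\le s\le(r-i)h$, then $(\se,x+s)\in D_i$.
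\end{lemma}

\begin{proof}
Let $(\se_0,x_0)$ be the center, and put
\[
\delta_r(\se,x)=\rho-\kappa\sqrt{rh}-\max\{|\se-\se_0|,|x-x_0|\},
\]
so that $D_r=\{\delta_r>0\}$. Fix $r\le c/h$ and $(\se,x)\in D_r$. Write $\delta=\delta_r(\se,x)$ and $\beta=\frac\kappa4\sqrt{h/r}$. The choice of $c$ gives $h\le\beta$ and $\beta r=\frac\kappa4\sqrt{rh}\le\rho/8$. For $1\le m<r$ we have $\kappa\sqrt{rh}-\kappa\sqrt{(r-m)h}\ge2\beta m$. Therefore
\begin{equation}\label{room}
\delta_{r-m}(\se,x+s)\ge\delta+\beta m\qquad(0\le s\le mh),
\end{equation}
which proves the last assertion.

We show by induction on $r$ that $w_r=u_r/r$ is holomorphic on $D_r$ and satisfies
\begin{equation}\label{ind}
|w_r-\gamma|\le\frac\gamma2,\qquad|\pa_xw_r|\le\frac{\gamma}{2\sqrt{\rho\,\delta_r}} .
\end{equation}
Assume this for all $i<r$; for $r=1$ there is nothing to assume. Then $|\pa_xw_i/w_i|\le(\rho\delta_i)^{-1/2}$ on $D_i$. Put $L_i=\pa_\se(\pa_xw_i/w_i)$. Cauchy's estimates on the bidisc of radius $\delta_i/2$ around a point of $D_i$ give
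\begin{equation}\label{Li}
|L_i|\le\rho^{-1/2}(2/\delta_i)^{3/2},\qquad|\pa_xL_i|\le\rho^{-1/2}(2/\delta_i)^{5/2}.
\end{equation}
Let $\bar g=r^{-1}\sum_{j=0}^{r-1}g(\se,x+jh)$. Since $rh\le\kappa\sqrt{rh}$, the points $(\se,x+jh)$ lie in the bidisc of radius $\rho$. Hence
\begin{equation}\label{gbar}
|\bar g-\gamma|\le\frac\gamma4,\qquad|\pa_x\bar g|\le\frac\gamma{4\rho}\le\frac{\gamma}{4\sqrt{\rho\delta}} .
\end{equation}
By (\ref{room}), formula (\ref{rec}) defines a holomorphic function on $D_r$, and it can be written as
\[
w_r-\bar g=\frac1r\sum_{m=1}^{r-1}\int_0^{mh}L_{r-m}(\se,x+s)\,ds .
\]
Now $mh/r=16\kappa^{-2}\beta\cdot\beta m\le16\kappa^{-2}\beta\,(\delta+\beta m)$. Using (\ref{room}) and (\ref{Li}), and comparing sums with integrals, we obtain
\begin{align*}
|w_r-\bar g|&\le\frac{16\cdot2^{3/2}}{\kappa^2\sqrt\rho}\sum_{m=1}^{r-1}\frac{\beta}{(\delta+\beta m)^{1/2}}
\le\frac{16\cdot2^{3/2}}{\kappa^2\sqrt\rho}\cdot2\sqrt{\beta r}\le\frac{32}{\kappa^2}<\frac\gamma4,\\
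|\pa_x(w_r-\bar g)|&\le\frac{16\cdot2^{5/2}}{\kappa^2\sqrt\rho}\sum_{m=1}^{r-1}\frac{\beta}{(\delta+\beta m)^{3/2}}
\le\frac{16\cdot2^{5/2}}{\kappa^2\sqrt\rho}\cdot\frac2{\sqrt\delta}<\frac{200}{\kappa^2\sqrt{\rho\delta}}=\frac{\gamma}{4\sqrt{\rho\delta}} .
\end{align*}
Together with (\ref{gbar}), these bounds give (\ref{ind}).
\end{proof}

\begin{lemma}\label{local}
Consider a finite family, and let $(\se_0,x_0)\in\Theta\times[0,d]$ satisfy $f(\se_0,x_0)>0$. There are $\rho,c>0$ such that, for all large $n$, we have $\tau_r(k)>0$ whenever
\[
|\se-\se_0|<\rho/2,\qquad|k/n-x_0|<\rho/2,\qquad1\le r\le cn,\qquad0\le k\le dn-r+1 .
\]
\end{lemma}

\begin{proof}
First let $x_0<d$, and put $\gamma=f(\se_0,x_0)$. Apply Lemma \ref{interior} or \ref{edge} with $H=1$ and $\eta=\gamma/4$, and let $2\rho$ be the radius of the resulting bidisc. Then apply Lemma \ref{CK} with $g=f_n$ and $h=1/n$. Its constant $c$ does not depend on $n$.

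By part (c), the first sum in (\ref{rec}) at $x=k/n$ equals the first term of (\ref{toda}). Induction on $r$, using the last assertion of Lemma \ref{CK}, now shows that
\[
v_r(k)=u_r(\se,k/n)\ge r\gamma/2
\]
for real $\se$ and integers $k\ge0$ with $(\se,k/n)\in D_r$. Indeed, at each step the two recursions coincide, so $u_r(\se,k/n)$ is real, and it lies within $r\gamma/2$ of $r\gamma$. The same assertion of Lemma \ref{CK}, together with part (a), shows that all factors in (\ref{prod}) are positive at such a point. Hence $\tau_r(k)>0$ by Lemma \ref{factor}.

For $x_0=d$, use reflection. Reversing the columns and reversing the parameter each multiply a Wronskian by $(-1)^{r(r-1)/2}$. Thus $\tau_r(k)$ at $\se$ equals $\tau_r^*(dn-k-r+1)$ at $d-\se$. Since $0\le dn-k-r+1\le dn-k$, the case $x_0=0$ applies.
\end{proof}

We can now prove the theorem. By (\ref{fF}) and (\ref{ends}), statement (i) says that $f>0$ on $[a,b]\times[0,d]$. By continuity, the same holds on $[a_1,b_1]\times[0,d]$ for some $a_1<a$ and $b_1>b$. Cover this rectangle by finitely many neighborhoods from Lemma \ref{local}. The criteria of P\'olya and Fekete then give $c_1>0$ and $n_1$ such that $P_n$ is strictly totally positive of order $\lfloor c_1n\rfloor$ on $[a_1,b_1]$ for $n\ge n_1$. Put $c=\min\{c_1/2,1/n_1\}$. If $cn\le1$, statement (iii) only asserts that $P_n>0$. Otherwise $n>n_1$ and $\lceil cn\rceil\le c_1n$. So (i) implies (iii). Clearly (iii) implies (ii) and (iv).

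For the converses, suppose that $P_n$ has monotone likelihood ratio on $[a,b]$, as it does under (ii) or (iv). For $\se\in[a,b]$, the score $s_k=\pa_\se\log P_n(\se,k)$ is then nondecreasing in $k$, with increments $v_1(k)$. Differentiation shows that $n\,\pa_\se\mu(\se,z)$ is the covariance of $k$ and $s_k$ under the positive weights $P_n(\se,k)z^k/G^n$. At $z=1$ this covariance equals $n$, so the score is not constant. Hence the covariance is positive for every $z>0$, which is the first inequality of (i). Moreover,
\[
v_1(0)=\big(\log(p_1/p_0)\big)',\qquad v_1(dn-1)=\big(\log(p_d/p_{d-1})\big)' .
\]
Both are nonnegative, so (iv) implies (i) when they have no zero in $[a,b]$.

It remains to show that (ii) excludes such zeros. On the open interval in (ii), for $0\le k\le dn-2$, the analytic functions
\[
\alpha=-\Big(\frac{P_n(\se,k)}{P_n(\se,k+1)}\Big)',\qquad\beta=\Big(\frac{P_n(\se,k+2)}{P_n(\se,k+1)}\Big)'
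\]
are nonnegative and not identically zero. They are positive multiples of $v_1(k)$ and $v_1(k+1)$. Letting the three parameter values in a minor coalesce gives
\[
0\le\tau_3(k)=P_n(\se,k+1)^3\,(\alpha\beta'-\alpha'\beta).
\]
Thus $(\beta/\alpha)'\ge0$ wherever $\alpha\ne0$. A zero or pole of $\beta/\alpha$ would have even order and would make this derivative change sign. So $v_1(k)$ and $v_1(k+1)$ have the same zeros. A zero of one $v_1(k)$ in $[a,b]$ would therefore make the score constant at that point, which we have ruled out. Hence (ii) implies (i). \qed

\section{Proof of Theorem \ref{thmC}}\label{appC}

Let $C(\se)$ denote the coverage probability. Write $T(k)$ for the value of $T$ when $Y_n=k$, and put
\[
J(\se)=\{k\in\Z:\ |T(k)-\se|<\vep(\se)\},\qquad\text{so that}\quad C(\se)=\Pr\{Y_n\in J(\se)\mid\se\}.
\]
Since $T(k)$ is nondecreasing in $k$, the set $J(\se)$ is an interval of integers, possibly empty or unbounded.

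\begin{lemma}\label{diag}
There are $\eta>0$ and $n_0$ such that
\[
W_{n-1}(\se,k)>0,\qquad\pa_\se\log\frac{W_{n-1}(\se,k+1)}{W_{n-1}(\se,k)}>0
\]
whenever $n\ge n_0$, $\se\in[a,b]$ and $|k/n-\se|\le\eta$.
\end{lemma}

\begin{proof}
For each $\se_0\in[a,b]$ we have $Q(\se_0,1)=1$ and $f(\se_0,\se_0)>0$. Apply Lemma \ref{interior} with $H=Q$, $z_0=1$ and tolerance $f(\se_0,\se_0)/2$. Finitely many of the resulting bidiscs cover a neighborhood of $\{(\se,\se):a\le\se\le b\}$. Since $k/(n-1)=k/n+O(1/n)$ in the relevant range, the lemma follows from (a) and (c).
\end{proof}

\begin{lemma}\label{window}
We have $|A|<2n(b-a)+6$. If $\alpha<\beta$ are neighboring points of $A$, then $J(\se)$ equals a fixed set $J$ for $\se\in(\alpha,\beta)$, and $J(\alpha),J(\beta)\subseteq J$. If exactly one of $k$ and $k+1$ belongs to $J$, then $|k/n-\se|\le\vep(\se)+2/n$ for all $\se\in[\alpha,\beta]$.
\end{lemma}

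\begin{proof}
The maps $\se\mapsto\se\pm\vep(\se)$ send $(a,b)$ bijectively onto two open intervals of total length $2(b-a)$. So they take values in $n^{-1}\Z$ at fewer than $2n(b-a)+2$ points. The only other possible points of $A$ are $a$, $b$ and the solutions of $\se-\vep(\se)=a$ and $\se+\vep(\se)=b$. This gives the bound on $|A|$.

For each $k$, the continuous function $\vep(\se)-|T(k)-\se|$ has no zero in $(\alpha,\beta)$. This gives the second assertion. If exactly one of $k$ and $k+1$ lies in $J$, then $T(k)\ne T(k+1)$. For either estimator this implies $|T(j)-j/n|\le1/n$ for $j=k,k+1$. One of these two values $T(j)$ is within $\vep(\se)$ of $\se$ throughout $[\alpha,\beta]$, and the last assertion follows.
\end{proof}

We can now prove the theorem. Take $\eta$ and $n_0$ from Lemma \ref{diag}, and increase $n_0$ so that $2/n_0\le\eta/2$. Fix an irrational $\se_*\in(a,b)$. Choose $\vep_0\in(0,\eta/2]$ smaller than the distance from $\se_*$ to $\{a,b\}\cup\bigcup_{n<n_0}n^{-1}\Z$.

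If $n<n_0$, then $J(\se_*)$ is empty. Either $\se_*\in A$ or, by Lemma \ref{window}, $J(\alpha)$ is empty at an adjacent point $\alpha\in A$. Hence $C$ vanishes at a point of $A$.

Let $n\ge n_0$. Let $\alpha,\beta,J$ be as in Lemma \ref{window}, and put $S(\se)=\Pr\{Y_n\in J\mid\se\}$. If $J$ is empty or equal to $\Z$, then $S$ is constant. If $J$ is a half-line, then $S$ is monotone on $[\alpha,\beta]$ by (\ref{tail}) and the two lemmas. If $J=\{k+1,\dots,l\}$, then Lemma \ref{diag} applies on $[\alpha,\beta]$ to every index from $k$ to $l$, and
\[
S'(\se)=n\,W_{n-1}(\se,k)\Big(1-\frac{W_{n-1}(\se,l)}{W_{n-1}(\se,k)}\Big).
\]
Here $W_{n-1}(\se,k)$ is positive and the expression in parentheses is decreasing. So $S$ is unimodal on $[\alpha,\beta]$ in every case. For $\se\in(\alpha,\beta)$ it follows that
\[
C(\se)=S(\se)\ge\min\{S(\alpha),S(\beta)\}\ge\min\{C(\alpha),C(\beta)\},
\]
so the minimum of $C$ is attained on $A$. \qed

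\begin{thebibliography}{99}

\bibitem{AN} G. Aubrun and I. Nechita, ``Stochastic domination for iterated convolutions and catalytic majorization,'' {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 45, 2009; arXiv:0707.0211.

\bibitem{ChenB} X. Chen, ``Exact computation of minimum sample size for estimation of binomial parameters,'' {\it J. Statist. Plann. Inference}, vol. 141, 2011; arXiv:0707.2113.

\bibitem{ChenP} X. Chen, ``Exact computation of minimum sample size for estimation of Poisson parameters,'' arXiv:0707.2116, 2007.

\bibitem{CC} X. Chen and Z. Chen, ``Exact sample size methods for estimating parameters of discrete distributions,'' arXiv:1211.1912, 2012.

\bibitem{DeA} V. De Angelis, ``Asymptotic expansions and positivity of coefficients for large powers of analytic functions,'' {\it Int. J. Math. Math. Sci.}, no. 16, pp. 1003--1025, 2003.

\bibitem{FJ} S. M. Fallat and C. R. Johnson, ``Hadamard powers and totally positive matrices,'' {\it Linear Algebra Appl.}, vol. 423, 2007.

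\bibitem{Fritz} T. Fritz, ``The asymptotic comparison of random walks on topological abelian groups,'' arXiv:2004.13655.

\bibitem{Gamrot} W. Gamrot, ``On exact computation of minimum sample size for restricted estimation of a binomial parameter,'' {\it J. Statist. Plann. Inference}, vol. 143, 2013.

\bibitem{GW} S. G. Ghurye and D. L. Wallace, ``A convolutive class of monotone likelihood ratio families,'' {\it Ann. Math. Statist.}, vol. 30, 1959.

\bibitem{Handelman} D. Handelman, ``Deciding eventual positivity of polynomials,'' {\it Ergodic Theory Dynam. Systems}, vol. 6, 1986.

\bibitem{Karlin} S. Karlin, {\it Total Positivity}, vol. I, Stanford University Press, 1968.

\bibitem{KS} S. Karlin and W. J. Studden, {\it Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.

\bibitem{KK} S. Koobs and N. W. Koning, ``Equivalence testing with data-dependent and post-hoc equivalence margins,'' arXiv:2603.16213, 2026.

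\bibitem{Nirenberg} L. Nirenberg, ``An abstract form of the nonlinear Cauchy--Kowalewski theorem,'' {\it J. Differential Geom.}, vol. 6, 1972.

\bibitem{Nishida} T. Nishida, ``A note on a theorem of Nirenberg,'' {\it J. Differential Geom.}, vol. 12, 1977.

\bibitem{OR} A. M. Odlyzko and L. B. Richmond, ``On the unimodality of high convolutions of discrete distributions,'' {\it Ann. Probab.}, vol. 13, pp. 299--306, 1985.

\bibitem{Pinkus} A. Pinkus, {\it Totally Positive Matrices}, Cambridge University Press, 2010.

\end{thebibliography}

\end{document}
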